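# How Weak Can a Winner Be? Sharp Limits of Adaptive Play in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anselmi and Gaujal study a match of $N$ win–draw–loss games in which one player switches between two losing styles, and ask when her optimal expected sign of the final score is positive for some $N$. We determine how far this effect can go. Among players whose styles each lose at least $\delta$ per game on average, some player has a positive gain at some horizon if and only if $\delta<3-2\sqrt2$. As $\delta\to0$, the largest gain of such a player is $1-8\sqrt{\delta/\pi}+O(\delta)$, and it is reached at horizons asymptotic to $1/(2\delta)$. The longest match in which such a player can be the favorite has length asymptotic to $0.4549\ldots/\delta^2$.

We then construct, for all $2\le m\le n$, a player with two strictly losing styles whose optimal gain is positive for $m\le N\le n$ and negative for every other $N$. The construction also shows that no finite system of polynomial inequalities characterizes the strictly weak players who have a winning horizon, even if exponentials and logarithms are allowed.

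## 1. Introduction

### 1.1. Two challengers

A chess player has two styles. When she attacks, she wins with probability $0.42$ and loses otherwise. When she defends, she draws with probability $0.84$ and loses otherwise. Either way, losses outnumber wins by $0.16$ per game. In a two-game match she attacks first and defends only if she leads. Her probability of winning the match minus her probability of losing it is
$$0.42\cdot0.84-0.58^2=0.0164>0 .$$

A second challenger is slightly weaker: each of her styles loses $0.18$ per game. For her the same plan yields $0.41\cdot 0.82-0.59^2<0$.

> *Could other styles with the same expected loss, or a longer match, make her the favorite?*

We will see that they cannot: the frontier is $3-2\sqrt2\approx0.1716$. For an individual player, however, short matches do not settle the question. There is a player who is the favorite over exactly $1000$ games and the underdog at every other length.

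### 1.2. Model and addressed problem

We use the model of [2]. Before each game, Player 1 chooses the offense (O) or the defense (D). Their win, draw and loss probabilities are $\mathbf p=(p_w,p_d,p_\ell)$ and $\mathbf q=(q_w,q_d,q_\ell)$, with $q_d\ge p_d$. The score $X_n$ is her number of wins minus her number of losses after $n$ games. The optimal gain $g_N^\star$ is the maximum of $\mathbb E[\operatorname{sign}(X_N)]$ over adaptive policies, where $\operatorname{sign}(0)=0$.

Write $Pv(x)=p_wv(x+1)+p_dv(x)+p_\ell v(x-1)$, and define $Q$ from $\mathbf q$ in the same way. The optimal value with $t$ games *left* satisfies
$$V_0=\operatorname{sign},\qquad V_{t+1}=\max\{PV_t,QV_t\},\qquad g_N^\star=V_N(0).$$

**Definition 1.** For $0<\delta\le 1$, Player 1 is *$\delta$-weak* if $p_\ell-p_w\ge\delta$ and $q_\ell-q_w\ge\delta$. She is *strictly weak* if she is $\delta$-weak for some $\delta>0$. We denote by $G_N(\delta)$ the supremum of $g_N^\star$ over all $\delta$-weak players.

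**Definition 2.** A horizon $N\ge1$ is *winning* if $g_N^\star>0$.

Anselmi and Gaujal ask which players have a winning horizon. They show that $p_w>q_\ell$ is necessary for a weak player [2, Proposition 2], and that $g_N^\star\to-1$ for a strictly weak one [2, Theorem 3]. For a $\delta$-weak player, the first result excludes $\delta\ge1/3$. The proof of the second excludes horizons beyond $(2\ln2+o(1))/\delta^2$. We ask for the best possible bounds of this kind, and whether their necessary condition can be refined into an exact criterion.

### 1.3. Contribution

- We find the largest handicap that adaptive play can overcome: some $\delta$-weak player has a winning horizon if and only if $\delta<3-2\sqrt2$ (Theorem 1).

- As $\delta\to0$, we prove that $\max_NG_N(\delta)=1-8\sqrt{\delta/\pi}+O(\delta)$ and locate the maximizing horizons (Theorem 2). The main difficulty is a lower bound on the risk of not winning that holds for every policy and every horizon. We also find the asymptotic length of the longest winning match (Proposition 1).

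- We show that every finite interval of $\{2,3,\dots\}$ is the set of winning horizons of a strictly weak player (Theorem 3). We deduce that the question of [2] has no answer by a finite formula in polynomials, exponentials and logarithms (Theorem 4).

The upper bounds on the gain in the first two items remain valid with any number of styles, provided each loses at least $\delta$ per game.

## 2. Related Work

The closest work is [2]. Besides the results recalled above, it observes numerically that the gain can be positive at some horizons and negative at nearby ones. The two-game effect goes back at least to the chess example of Bertsekas [4], which has a bold style that never draws and a timid style that never wins. The extremal player of Section 3 is of that type. Skinner [11] studies the underdog's trade-off between mean and variance in sports.

Addona, Wagon and Wilf [1] optimize the length of a match for a weaker player who has no choice of style. Their optimal length is also of the order of the inverse handicap, but their player is never the favorite.

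Bentkus [3] and Dzindzalieta [7] give sharp bounds on the probability that a martingale with bounded steps reaches a level. For integer levels the extremal process is a stopped simple random walk. This corresponds to $\delta=0$ here and underlies the function $U_t$ of Section 4. Related control problems for diffusions are treated in [10, 12]. The constant in Proposition 1 is the one a diffusion approximation suggests. Theorem 2 concerns a different regime, in which the drift costs a bounded number of points over the whole match.

We borrow two general techniques. Revealing part of the future to the controller is an information relaxation in the sense of Brown, Smith and Sun [5]. Bounding the sign changes of a moment sequence by those of its density is the variation-diminishing principle [9].

## 3. The largest handicap

### 3.1. The best $\delta$-weak player

Call the player with the styles
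$$\mathbf p^\delta=\Big(\frac{1-\delta}2,\,0,\,\frac{1+\delta}2\Big),\qquad \mathbf q^\delta=(0,\,1-\delta,\,\delta)$$
the *extremal player*.

**Lemma 1.** *The extremal player attains $G_N(\delta)$ for every $N$.*

*Proof.* Her value functions $V_t$ are nondecreasing in the score, by induction. A style $(w,d,\ell)$ with $\ell-w\ge\delta$ has $w\le(1-\delta)/2$. It is stochastically dominated by $(w,1-2w-\delta,w+\delta)$, which is a mixture of $\mathbf p^\delta$ and $\mathbf q^\delta$. So one step of this style applied to $V_t$ gives at most $V_{t+1}$. By induction, $V_t$ bounds the value of any player who uses only such styles, however many she has. ∎

In Sections 3 and 4 we consider only the extremal player. Her games can be described as follows. Each game is *forfeited*, that is lost, with probability $\delta$, independently of her choice. If it is not forfeited, (O) is a fair coin toss and (D) is a draw.

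### 3.2. The threshold

**Theorem 1.** *There is an $N\ge1$ with $G_N(\delta)>0$ if and only if $\delta<3-2\sqrt2$.*

*Proof.* The two-game plan of Section 1.1 has gain $(1-\delta)^2/2-(1+\delta)^2/4$. This is positive when $\delta<3-2\sqrt2$.

Since $G_N$ is nonincreasing in $\delta$, it remains to treat $\delta=3-2\sqrt2$. Then $p_w=\sqrt2-1$ and $p_\ell=2-\sqrt2$. Let
$$W(x)=\min\{1,\,2^{x/2}-1\}.$$
The function $2^{x/2}$ is invariant under $P$, so $PW\le W$. Since $W$ is nondecreasing, $QW\le W$. Thus once $V_t\le W$, the same holds for all larger $t$. As $W(0)=0$, it suffices to show that $V_t(0)\le0$ for $t\le5$ and that $V_5\le W$.

The following table gives upper bounds on $V_t(x)$.

| $t$ | $x=-2$ | $x=-1$ | $x=0$ | $x=1$ |
|---|---|---|---|---|
| 1 | $-1$ | $-0.585$ | $-0.171$ | $0.829$ |
| 2 | $-0.828$ | $-0.656$ | $0$ | $0.658$ |
| 3 | $-0.857$ | $-0.485$ | $-0.111$ | $0.546$ |
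| 4 | | $-0.547$ | $-0.057$ | $0.434$ |
| 5 | | | $-0.140$ | $0.381$ |

The entry $V_2(0)=0$ is exact. Indeed $V_1(1)=1-\delta$, $V_1(0)=-\delta$ and $V_1(-1)=-(1+\delta)/2$, so opening with (O) gives $0$ and opening with (D) gives less. Every other entry follows by one Bellman step from the preceding row, or from $V_0$. Outside the table we use $V_t(2)\le1$, and $V_t(-3)=-1$ for $t\le2$.

On $\{x\le0\}$ we have $V_0\le W$. This inequality propagates up to $t=5$: at $x=0$ by the table, and at $x<0$ because $PW\le W$ and $QW\le W$. Finally, $V_5(1)\le0.381<\sqrt2-1=W(1)$, and $W=1$ on $\{x\ge2\}$. Hence $V_5\le W$. ∎

## 4. Small handicaps: the best gain and the longest match

We work with the *risk* $F_t=(1-V_t)/2$, which is the probability of losing the match plus half the probability of a tie. With $Av(x)=\frac12(v(x-1)+v(x+1))$, the Bellman equation becomes
$$F_{t+1}(x)=\delta F_t(x-1)+(1-\delta)\min\{F_t(x),AF_t(x)\}.\tag{1}$$

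### 4.1. Random walks and forfeits

Let $M_n$ be the maximum, up to time $n$, of a simple symmetric random walk started at $0$. For $t\ge0$ set
$$U_t(x)=\mathbb P(x+M_{t+1}\le0),\qquad c_t=U_t(0).$$
Then $U_0=F_0$, and $U_t(x)=0$ for $x\ge1$.

**Lemma 2.** *For all $t\ge0$:*

*(i) $\sqrt{\frac{2}{\pi(t+3)}}\le c_t\le\sqrt{\frac2{\pi(t+1)}}$ and $2tc_t-2\le\sum_{j<t}c_j\le2tc_t$.*

*(ii) $U_{t+1}\le U_t$ and $AU_t(x)=U_{t+1}(x)+\frac12c_t\mathbf 1_{\{x=1\}}$.*

*(iii) $1-U_t(x-1)\le(1-c_t)(1-U_t(x))$ for $x\le1$. Consequently, $U_t(1-k)\ge1-(1-c_t)^k$ for $k\ge0$.*

*Proof.* (i) By the reflection principle [8, Chapter III], $c_t=w_n$, where $w_n=\binom{2n}n4^{-n}$ and $n=\lfloor t/2\rfloor+1$. Wallis' inequalities $(\pi(n+\frac12))^{-1/2}\le w_n\le(\pi n)^{-1/2}$ give the first claim. The identity $\sum_{k=0}^{n-1}w_k=2nw_n$ shows that $\sum_{j<t}c_j$ equals $(2t+4)c_t-2$ for even $t$ and $(2t+3)c_t-2$ for odd $t$. Since $c_t\le\frac12$, the second claim follows.

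(ii) Monotonicity is clear. For $x\le0$, the identity follows by conditioning on the first step. For $x\ge1$ it is immediate.

(iii) The walk reaches level $1-x$ by time $t+1$ with probability $1-U_t(x)$. It then has at most $t+1$ steps left, so it goes no higher with probability at least $c_t$. ∎

The next lemma accounts for two costs: recovering the forfeited points, and building a lead larger than one.

**Lemma 3.** *Let $0\le T\le N$, and let $K$ be the number of forfeits in the first $N-T$ games. Under any policy,*
$$\mathbb E\,U_T(X_{N-T})\ \ge\ \mathbb E\,U_N(-K)+\mathbb E\,U_N(2-X_{N-T}).$$

*Proof.* Condition on the set of forfeited games. Let $Z_n$ be $X_n$ minus the number of forfeits among games $n+1,\dots,N-T$. Then $Z_0=-K$ and $Z_{N-T}=X_{N-T}$. Given the past, each step of $Z$ is either zero or a fair coin toss.

Set $H_t(z)=U_t(z)-U_N(2-z)$. For $t<N$, Lemma 2(ii) gives $H_t\ge H_{t+1}$ and
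$$AH_t(z)=U_{t+1}(z)-U_{N+1}(2-z)+\tfrac12(c_t-c_N)\mathbf 1_{\{z=1\}}\ \ge\ H_{t+1}(z).$$
Thus $H_{N-n}(Z_n)$, $0\le n\le N-T$, is a submartingale. Its initial value is $U_N(-K)$, and taking expectations gives the claim. ∎

### 4.2. The best gain

**Theorem 2.** *As $\delta\to0$,*
$$\max_{N\ge1}G_N(\delta)=1-8\sqrt{\delta/\pi}+O(\delta),$$
*and every maximizing horizon is $(1+O(\delta^{1/4}))/(2\delta)$. The extremal player attains this gain, up to $O(\delta)$, in a match of $\lfloor1/(2\delta)\rfloor$ games by playing (D) exactly when she leads.*

*Proof.* The maximum exists because $G_N(\delta)\to-1$ as $N\to\infty$ [2, Theorem 3(i)]. Throughout, $\delta$ is small and all implied constants are absolute. Put $\eta=\sqrt{2\delta/\pi}$. We must show that $\min_NF_N(0)=2\sqrt2\,\eta+O(\delta)$.

*Step 1: the policy.* Let $u_t$ be the probability that $t$ games under (O), started at score $0$, never bring the score to $1$. A first-passage path of length $2k+1$ has $(1-\delta)(1-\delta^2)^k$ times its probability under the fair walk. Hence $u_t\le c_{t-1}+2\delta$ for $1\le t\le1/\delta$.

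Under the stated policy, if $X_N\le0$, then either Player 1 never leads, or she loses the lead in some game and never regains it. For $N=\lfloor1/(2\delta)\rfloor$, a union bound and Lemma 2(i) give
$$\mathbb P(X_N\le0)\le u_N+\delta\sum_{t<N}u_t\le c_{N-1}+2\delta Nc_N+O(\delta)=2\sqrt2\,\eta+O(\delta).$$

For the converse, let $s=\delta(N+3)$, so that $c_N\ge\eta/\sqrt s$. Define
$$\psi(s)=\sqrt2+\sqrt s+\frac1{2\sqrt s}=2\sqrt2+\big(s^{1/4}-(4s)^{-1/4}\big)^2 .$$
We will prove that, uniformly in $N\ge1$,
$$F_N(0)\ \ge\ \eta\min\{\psi(s),\,2.83\}-O(\delta).\tag{2}$$
Since $2\sqrt2<2.83$, this gives the value of the minimum. It also forces $\psi(s)=2\sqrt2+O(\sqrt\delta)$ at a minimizer, that is, $s=\frac12+O(\delta^{1/4})$. So (2) completes the proof.

*Step 2: short matches.* Let $T=\lfloor(1-2\sqrt\delta)/(2\delta)\rfloor$ and $y_t=\prod_{j<t}(1-\delta c_j)$. For $t\le T$, Lemma 2(i) gives $\delta\sum_{j<t}c_j\le2\delta tc_t\le2\sqrt\delta$, and hence
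$$1-y_t\le 2\delta tc_t\le2\sqrt\delta,\qquad 1-y_t=2\delta tc_t+O(\delta)=2\eta\sqrt{\delta t}+O(\delta).\tag{3}$$

For $x\le1$, define $L_t(x)=1-y_t(1-U_t(x))$. For $x\ge2$, set $L_0(x)=0$ and
$$L_{t+1}(x)=\delta L_t(x-1)+(1-\delta)L_t(x).\tag{4}$$
By the choice of $y_t$, (4) also holds at $x=1$. We claim that $F_t\ge L_t$ for $t\le T$. Since $F_0=L_0$, it suffices to show that the right side of (1), applied to $L_t$, is at least $L_{t+1}$.

For $x\le0$, Lemma 2(ii) shows that the minimum is attained by $AL_t(x)=1-y_t(1-U_{t+1}(x))$. By Lemma 2(ii) and (iii), the right side is then at least
$$1-y_t\big[\delta(1-c_t)+1-\delta\big](1-U_{t+1}(x))=L_{t+1}(x).$$

For $x\ge1$, in view of (4), we need $AL_t(x)\ge L_t(x)$. Let $d_t(x)=L_t(x)-L_t(x+1)$, so that the required inequality is $d_t(x-1)\ge d_t(x)$. We have $d_t(0)=y_tc_t$. For $x\ge1$, the differences $d_t(x)$ start at zero and obey (4). Therefore, for $t\le T$,
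$$d_t(1)\le\delta\sum_{j<t}c_j\le2\delta tc_t\le(1-2\sqrt\delta)c_t\le d_t(0).$$
For $x\ge2$, the quantities $d_t(x-1)-d_t(x)$ also start at zero and obey (4), so they are nonnegative for $t\le T$. This proves the claim.

For $N\le T$, we have $c_N(1-y_N)\le2\delta Nc_N^2=O(\delta)$. So (3) gives
$$F_N(0)\ge c_N+(1-y_N)(1-c_N)\ge c_N(1+2\delta N)-O(\delta)\ge(1-6\delta)\,\eta\,\frac{1+2s}{\sqrt s}-O(\delta).$$
Since $(1+2s)/\sqrt s\ge\psi(s)$, (2) holds for $N\le T$.

*Step 3: long matches.* Let $N>T$. Here it may pay to build a larger lead early, and we must bound this benefit. For every $x$,
$$F_T(x)\ge L_T(x)=y_TU_T(x)+L_T(\max\{x,1\}).$$
Apply Lemma 3 to an optimal policy. As $U_N(2-x)=0$ for $x\le1$, we obtain
$$F_N(0)\ge y_T\inf_{j\ge1}\big\{\mathbb E\,U_N(-K)+U_N(2-j)+L_T(j)\big\}.$$
The variable $K$ is binomial with parameters $N-T$ and $\delta$. By Lemma 2(iii),
$$\mathbb E\,U_N(-K)\ge1-e^{-c_N(1+\delta(N-T))},\qquad U_N(2-j)\ge1-e^{-c_N(j-1)}.$$
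On $[0,\infty)$, the function $1-e^{-u}$ is increasing, subadditive and at most $u$. Moreover, $\delta(N-T)\ge s-\frac12$. Hence
$$F_N(0)\ge y_T\inf_{j\ge1}\big(1-e^{-\Gamma_j}\big),\qquad \Gamma_j=\eta\,\frac{s+j-\frac12}{\sqrt s}+L_T(j).\tag{5}$$
The first term of $\Gamma_j$ is at least $\eta\sqrt{4j-2}$. We distinguish three cases.

- If $j=1$, then (3) gives $L_T(1)=1-y_T=\sqrt2\,\eta+O(\delta)$. So $\Gamma_1=\eta\psi(s)+O(\delta)$.

- If $j=2$, then (4) gives $L_T(2)=\delta\sum_{t<T}(1-\delta)^{T-1-t}(1-y_t)$. By (3),
$$\frac{L_T(2)}\eta\ \xrightarrow[\delta\to0]{}\ \int_0^{1/2}2\sqrt u\,e^{u-1/2}\,du\ \ge\ \frac{\sqrt2}3e^{-1/5}>0.385 .$$
The inequality is Jensen's, since the weight $2\sqrt u$ has mass $\sqrt2/3$ and mean $3/10$. As $\sqrt6>2.449$, we get $\Gamma_2\ge2.83\,\eta$ for small $\delta$.

- If $j\ge3$, then $\Gamma_j\ge\sqrt{10}\,\eta>2.83\,\eta$.

Finally, $y_T\ge1-2\sqrt\delta$, and $1-e^{-u}\ge u-u^2/2$ for $u\ge0$. Thus (5) implies (2). ∎

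### 4.3. The longest winning match

Let $\xi$ be a standard normal variable, and let $z=0.6744\ldots$ be the median of $|\xi|$.

**Proposition 1.** *As $\delta\to0$, the largest $N$ with $G_N(\delta)>0$ is $(z^2+o(1))/\delta^2$, where $z^2=0.4549\ldots$*

*Proof.* Let $K$ count the forfeits in the whole match. Recall that $M_N/\sqrt N$ converges in law to $|\xi|$.

Lemma 3 with $T=0$ gives $F_N(0)\ge\mathbb P(M_{N+1}\le K)$, with $M_{N+1}$ independent of $K$. Fix $z'>z$, and let $\delta\to0$ with $\delta\sqrt N\ge z'$. Then $K/(\delta N)\to1$ in probability, so $\liminf F_N(0)\ge\mathbb P(|\xi|\le z')>\frac12$. Hence, for small $\delta$, none of these horizons is winning.

Conversely, fix $0<z''<z'<z$ and take $N=\lfloor(z''/\delta)^2\rfloor$. Play (O) until the coin tosses sum to $k=\lceil z'\sqrt N\rceil$, and then play (D). Player 1 wins if $K<k$ and the tosses reach $k$ within the $N-K$ games that are not forfeited. The probability of this event tends to $\mathbb P(|\xi|\ge z')>\frac12$. ∎

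## 5. Prescribing the winning horizons

We now turn to individual players. A strictly weak player has finitely many winning horizons, and $N=1$ is never one of them. Subject to these two restrictions, every interval occurs.

**Theorem 3.** *For all integers $2\le m\le n$, there is a strictly weak player with $g_N^\star>0$ for $m\le N\le n$ and $g_N^\star<0$ for every other $N\ge1$.*

In particular, each $N\ge2$ is the only winning horizon of some strictly weak player. The proof uses two lemmas.

### 5.1. A barely useful defense

Fix $0<a\le0.18$ and $\theta>0$, and put $b=1-2a$. For small $\varepsilon>0$, consider the strictly weak player
$$\mathbf p=(a,\ b-\theta\varepsilon,\ a+\theta\varepsilon),\qquad \mathbf q=(0,\ 1-p_\ell+\varepsilon,\ p_\ell-\varepsilon).\tag{6}$$
Her defense gives up all winning chances to lower the probability of a loss by $\varepsilon$.

Let $\mu_k$ be the law after $k$ steps of the walk with step probabilities $(a,b,a)$, with $\mu_k=0$ for $k<0$. Define
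$$B_N=\sum_{t\ge1}a^{t-1}\mu_{N-t}(t),\qquad C_N=\sum_{k<N}\mu_k(0),\qquad R_N(a)=\frac{B_N}{C_N}\quad(N\ge1).$$
To first order, $B_N$ measures the benefit of the defense and $C_N$ the cost of the drift.

**Lemma 4.** *For the player (6) and each fixed $N$, we have $g_N^\star=\varepsilon(B_N-\theta C_N)+o(\varepsilon)$ as $\varepsilon\to0$. Moreover, there are $N_0$ and $\varepsilon_0>0$, depending on $a$ and $\theta$, such that $g_N^\star<0$ whenever $N\ge N_0$ and $0<\varepsilon<\varepsilon_0$.*

*Proof.* Write $\nabla v(x)=v(x+1)-v(x)$. Then
$$Qv(x)-Pv(x)=\varepsilon\nabla v(x-1)-a\nabla v(x).\tag{7}$$
Let $Y_k$ be the score under (O) alone, and let $v_t=P^t\operatorname{sign}$. Reflecting paths gives $p_\ell\,\mathbb P(Y_k=1)=p_w\,\mathbb P(Y_k=-1)$. So in $\mathbb E[\operatorname{sign}Y_{k+1}-\operatorname{sign}Y_k]$ the contributions of the scores $\pm1$ cancel, and
$$v_N(0)=-\theta\varepsilon\sum_{k<N}\mathbb P(Y_k=0).\tag{8}$$

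We first identify an optimal policy for fixed $N$. At $\varepsilon=0$, (7) shows that $V_t=v_t$. Also, $\nabla v_{t-1}(x)=\mathbb P(Y_{t-1}\in\{-x,-x-1\})$ is positive for $-t\le x\le t-1$. Thus (O) is strictly better at these scores when $t\le N$ games are left, and by continuity it remains so for small $\varepsilon$. At $x=t$ we have $\nabla V_{t-1}(t)=0$, so (D) is optimal by (7). For $|x|>t$ the match is decided. It is therefore optimal to play (D) exactly when the lead equals the number of games left.

By (7), $(Qv_{t-1}-Pv_{t-1})(t)=\varepsilon p_\ell^{t-1}$. Telescoping $\mathbb E\,v_t(X_{N-t})$ along this policy gives
$$g_N^\star=v_N(0)+\varepsilon\sum_{t=1}^Np_\ell^{t-1}\,\mathbb P(X_{N-t}=t).$$
At $\varepsilon=0$, from score $t$ with $t$ games left, both styles move to $t-1$ with probability $a$. Otherwise the score exceeds the number of games left from then on. Hence $\mathbb P(X_{N-t}=t)\to\mu_{N-t}(t)$ as $\varepsilon\to0$. Together with (8), this proves the expansion.

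For the second claim, let $\rho=\varepsilon/a<\frac12$. Define $f(x)=\operatorname{sign}(x)$ for $x\le0$ and $f(x)=1+\rho+\dots+\rho^{x-1}$ for $x\ge1$. Then $0\le f-\operatorname{sign}\le2\rho$, and $\nabla f(x)\ge\rho\nabla f(x-1)$ for all $x$. The last property is preserved by $P$. So (7) gives $QP^tf\le P^{t+1}f$, and $V_t\le P^tf$ by induction. By (8), for every $N\ge N_0$,
$$g_N^\star\le\varepsilon\Big(\frac2a-\theta\sum_{k<N_0}\mathbb P(Y_k=0)\Big).$$
The symmetric walk is recurrent, so we can choose $N_0$ with $\theta C_{N_0}>2/a$. The right side is then negative for small $\varepsilon$. ∎

### 5.2. The ratio has a single peak

**Lemma 5.** *If $0<a\le0.18$ and $2\le i<j<k$, then $R_j>\min\{R_i,R_k\}$.*

*Proof.* Take $\theta=\min\{R_i,R_k\}$. For $N\ge2$ we have $0<R_N\le B_N\le1/(1-a)$, so $0<a\theta<1$. Let $h_N=B_N-\theta C_N$ and $e_N=h_{N+1}-h_N$. We will find $\beta>0$ such that
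$$e_{N+1}<\beta e_N\qquad\text{for all }N\ge1.\tag{9}$$
This suffices. Indeed, $h_i\ge0$ and $h_k\ge0$. If $h_j\le0$, then $e_N\le0$ for some $i\le N<j$. By (9) all later increments are negative, so $h_k<0$, a contradiction.

*An integral formula.* Expand each term of $B_{N+2}$ according to the last step of the walk. This gives
$$B_{N+2}=\big(a\mu_N(0)+a^2B_N\big)+bB_{N+1}+\big(B_{N+2}-\mu_{N+1}(1)\big),$$
that is,
$$bB_{N+1}+a^2B_N=\mu_{N+1}(1)-a\mu_N(0),\qquad B_0=0.\tag{10}$$

Let $\varphi$ be uniform on $[0,\pi]$ and let $\Lambda=b+2a\cos\varphi$. Then $\lambda_0\le\Lambda\le1$, where $\lambda_0=1-4a$. Fourier inversion gives $\mu_N(0)=\mathbb E\,\Lambda^N$ and $\mu_N(1)=\mathbb E[\Lambda^N(\Lambda-b)]/(2a)$. Put $\omega=a^2/b$ and
$$\kappa(\lambda)=\frac{\lambda^2-b\lambda-2a^2}{2a(b\lambda+a^2)}=\frac1{2ab}\Big(\lambda-b-\omega-\frac{\omega(b-\omega)}{\lambda+\omega}\Big).$$
The sequence $\mathbb E[\Lambda^N\kappa(\Lambda)]$ satisfies the recursion in (10). Since
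$$\mathbb E\frac1{\Lambda+\omega}=\frac1{\sqrt{(b+\omega)^2-4a^2}}=\frac1{b-\omega},$$
its value at $N=0$ is $-a/b^2$. Therefore
$$B_N=\mathbb E[\Lambda^N\kappa(\Lambda)]+\frac a{b^2}(-\omega)^N .$$
It follows that
$$e_N=\mathbb E\Big[\frac{\Lambda^N\chi(\Lambda)}{2a(b\Lambda+a^2)}\Big]-\frac a{b^2}(1+\omega)(-\omega)^N,$$
where $\chi(\lambda)=(\lambda-1)(\lambda^2-b\lambda-2a^2)-2a\theta(b\lambda+a^2)$.

*One sign change.* The monic cubic $\chi$ satisfies $\chi(0)=2a^2(1-a\theta)>0$ and $\chi(1)<0$. So its roots are real, say $-\alpha<0<\beta<1<\gamma$. With this choice of $\beta$,
$$\beta e_N-e_{N+1}=\mathbb E\Big[\frac{\Lambda^N(\Lambda+\alpha)(\Lambda-\beta)^2(\gamma-\Lambda)}{2a(b\Lambda+a^2)}\Big]-\frac a{b^2}(1+\omega)(\beta+\omega)(-\omega)^N.\tag{11}$$
We have $\Lambda\ge b\Lambda+a^2$, because $\lambda_0\ge a/2$. With $v=(\beta-b)/(2a)$, the expectation in (11) is thus at least
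$$\frac{\lambda_0^N}{2a}\,\mathbb E\big[(\Lambda-\beta)^2(1-\Lambda)\big]=4a^2\lambda_0^N\Big(v^2+v+\frac12\Big)\ge a^2\lambda_0^N .$$

For odd $N$ the remaining term of (11) is positive, and (9) follows. For even $N\ge2$, since $\omega<\lambda_0$, the ratio of its absolute value to $a^2\lambda_0^N$ is at most
$$\frac{(1+\omega)^2\omega^2}{ab^2\lambda_0^2}=\frac{(1+\omega)^2a^3}{b^4\lambda_0^2}.$$
This expression increases with $a$ and is less than $\frac12$ at $a=0.18$. So (9) holds in this case too. ∎

*Proof of Theorem 3.* By Lemma 4, it suffices to find $a$ and $\theta>0$ with $R_N>\theta$ for $m\le N\le n$ and $R_N<\theta$ for all other $N$. We have
$$R_1=0,\qquad R_2=\frac a{2(1-a)},\qquad R_3=\frac{2a(1-2a)}{3(1-2a+2a^2)}.$$
At $a=0.18$, $R_2>0.1097>R_3$. Lemma 5 then shows that $R_2>R_3>R_4>\cdots$ at this value of $a$. If $m=2$, we take $a=0.18$ and any $\theta\in(R_{n+1},R_n)$.

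Now let $m\ge3$. As $a\to0$, $R_N(a)/a\to(N-1)/N$. So $R_{m-1}-R_{n+1}$ is negative for small $a$ and positive at $a=0.18$. Choose $a\in(0,0.18)$ at which it vanishes, and let $\theta_0$ be the common value. By Lemma 5, $R_N>\theta_0$ for $m\le N\le n$ and $R_N\le\theta_0$ for all other $N$. Any $\theta$ slightly larger than $\theta_0$ works. ∎

### 5.3. No finite criterion

Let $\mathcal W$ be the set of parameters $(\mathbf p,\mathbf q)$ of strictly weak players who have a winning horizon.

Call a set or a function *definable* if it is first-order definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and the restricted analytic functions. This covers every finite formula built from real constants, arithmetic operations, radicals, $\exp$, $\log$, inequalities, logical connectives and quantifiers over the reals. We use the following consequence of the analytic cell decomposition theorem of van den Dries and Miller [6]: *a definable real function on an interval is real analytic outside a finite set.*

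**Theorem 4.** *The set $\mathcal W$ is not definable. In particular, it is not semialgebraic.*

*Proof.* For $0<a<0.18$, let $r(a)=\sup_NR_N(a)$. By Lemma 4, the player (6) belongs to $\mathcal W$ for all small $\varepsilon$ if $\theta<r(a)$. She lies outside $\mathcal W$ for all small $\varepsilon$ if $\theta>r(a)$. If $\mathcal W$ were definable, $r$ would therefore be definable. It would then be analytic on finitely many open intervals that cover $(0,0.18)$ up to a finite set.

For each $N\ge3$, the proof of Theorem 3 with $m=n=N$ gives a point where $R_N>\max\{R_{N-1},R_{N+1}\}$. This inequality persists on an open interval $I_N$. By Lemma 5, $N$ is the unique maximizer of $k\mapsto R_k(a)$ for $a\in I_N$.

Two intervals $I_N$ and $I_{N'}$ with $N\ne N'$ must meet the same interval $J$ of analyticity. The functions $R_N$ and $R_{N'}$ are rational and have no poles in $J$. The identity theorem gives $R_N=r=R_{N'}$ on $J$. This contradicts the uniqueness of the maximizer on $I_N\cap J$. ∎

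Theorem 4 concerns formulas, not algorithms. For a given strictly weak player, only finitely many horizons need to be checked by dynamic programming.

## 6. Conclusion

Adaptive play can overcome a handicap of $\delta$ per game exactly when $\delta<3-2\sqrt2$. For small $\delta$, the best gain falls short of $1$ by about $8\sqrt{\delta/\pi}$. The best match has length of order $1/\delta$, although winning matches exist up to order $1/\delta^2$. For an individual player, any length $N\ge2$ can be the only winning one, and the conditions of [2] cannot be completed into a finite criterion of the kind described in Section 5.3.

We have not determined all possible sets of winning horizons. In particular, we do not know whether the winning horizons of a given parity are always consecutive within that parity class.

## References

[1] V. Addona, S. Wagon, and H. Wilf. How to lose as little as possible. arXiv:1002.1763, 2010.

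[2] J. Anselmi and B. Gaujal. Can a weaker player win? Adaptive play in repeated games. arXiv:2604.15315, 2026.

[3] V. Bentkus. An inequality for large deviation probabilities of sums of bounded i.i.d. random variables. *Lithuanian Mathematical Journal*, 41(2):112–119, 2001.

[4] D. P. Bertsekas. *Dynamic Programming and Optimal Control*, Vol. I, Chapter 1. Athena Scientific, 1995.

[5] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801, 2010.

[6] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

[7] D. Dzindzalieta. Random walks maximizing the probability to visit an interval. arXiv:1305.6735, 2013.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. 1. Wiley, 3rd edition, 1968.

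[9] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[10] J. M. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. *Mathematics of Operations Research*, 8(3):373–380, 1983.

[11] B. Skinner. Scoring strategies for the underdog: a general, quantitative method for determining optimal sports strategies. arXiv:1111.0693, 2011.

[12] W. D. Sudderth and A. Weerasinghe. Controlling a process to a goal in finite time. *Mathematics of Operations Research*, 14(3):400–409, 1989.
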